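\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bV}{\bm{V}}

\title{A large Haar random code approximately attains the\\
quantum Hamming bound for all Pauli error sets at once}
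\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Tan, and Wright showed that a Haar random code of dimension $K\ge(\log N)^3$ in $\C^N$ approximately corrects a fixed set of $m$ Pauli errors when $Km\ll N$. We show that the set may be chosen after the code. If $K\ge(\log N)^2$, then with high probability one Haar random code corrects the span of \emph{every} set of $m$ Pauli errors with disturbance $O(\sqrt{Km/N})$, provided that the decoder is told the set. More generally, given any dictionary of $M$ unitaries, the code is $\delta$-approximately nondegenerate for all orthogonal $m$-element subsets, where
\[
\delta=O\Big(\sqrt{m\,(K+\log N\cdot\log(eM/m))/N}\Big),
\]
whenever this bound is below $1$.

We also prove two lower bounds. No code with $K\ge2$, degenerate or not, corrects all sets of $m$ Pauli errors when $Km\gg N$. And when $N$ and $m\ge N^{\Omega(1)}$ are large powers of two and $M\ge N^{14}$, there are dictionaries on which no code improves our nondegeneracy parameter $\delta$ by more than a constant factor.
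\end{abstract}

\tableofcontents

\section{Introduction}

A quantum error-correcting code is normally built for a particular set of errors. If the code has dimension $K$, lives in $\C^N$, and is sent to orthogonal subspaces by its $m$ errors, then $Km\le N$. This is the quantum Hamming bound. Exact codes usually fall well short of it, but approximate codes can do better than exact ones~\cite{LNCY97,CGS05,BGG24}. Ma, Tan, and Wright~\cite{MTW25} proved that for each set of $m$ Pauli errors, a Haar random code with $K\ge(\log N)^3$ is very likely to correct the set approximately, as soon as $Km$ is a small constant fraction of $N$.

We ask whether the two quantifiers in this statement can be exchanged. The Haar measure makes no reference to the error set, so one might hope that a single sample works for all sets. Nothing of the kind is possible for exact codes, even for $m=2$. If an encoding isometry $V$ corrected every pair $\{I,P\}$ exactly, then $V^\dagger PV$ would be a scalar for every Pauli $P$. The Paulis span all matrices, so this forces $K=1$.

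For approximate codes, we show that the exchange costs only a constant factor when $K\ge(\log N)^2$. With high probability, one Haar random code corrects every set of $m\ll N/K$ Pauli errors. An adversary may inspect the code, choose the $m$ Paulis, and apply any channel whose Kraus operators are linear combinations of them. The decoder is told the set but not the channel, and the encoder is told nothing. The same holds with the Paulis replaced by any dictionary of at most $\exp(K/\log N)$ unitaries, for error sets that are orthogonal. At positive rate, this allows all errors computed by circuits of up to a certain exponential size.

This does not follow from a union bound. Gaussian concentration bounds the failure probability for one set by $\exp(-\Omega(N/m))$, and there are $\exp(\Theta(m\log N))$ sets of Paulis. The union bound therefore stops below $m=\sqrt N$, and it reaches the Hamming bound only for codes of rate at least $1/2$. Chaining methods from compressed sensing~\cite{KMR14} pass this barrier. However, the usual entropy integral pays about $\sqrt{Km/N}$ at each of $\log m$ scales, and so it misses the Hamming bound by logarithmic factors. Most of our work goes into paying this amount only once.

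We then show that little further improvement is possible. Any encoder with $K\ge 2$ that works for all sets of $m$ Paulis must have $Km=O(N)$, whether or not it is degenerate. Ma, Tan, and Wright conjectured that degeneracy gives no advantage over Haar random codes. Our results confirm this up to a constant factor in $m$ among codes with $K\ge(\log N)^2$ that serve all Pauli error sets. They say nothing about the conjecture for a single set, such as the $t$-local errors. We also show that our dependence on the size of the dictionary is optimal for approximate nondegeneracy when $m\ge N^{\Omega(1)}$ and $M\ge N^{14}$. We do not know whether that dependence is needed for error correction itself.

\subsection{Approximate quantum error correction}

We use the model of~\cite{MTW25}.

\begin{definition}[Codes and disturbance]
A \emph{code} is an isometry $V:\C^K\to\C^N$, with encoding channel $\Enc(\rho)=V\rho V^\dagger$. It is \emph{Haar random} if it consists of the first $K$ columns of a Haar random unitary. The code \emph{corrects} $E_1,\dots,E_m$ \emph{with disturbance $\varepsilon$} if there is a channel $\Dec$ such that
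\[
\tfrac12\|\Dec\circ\calN\circ\Enc-\mathrm{id}\|_\diamond\le\varepsilon
\]
for every channel $\calN$ with Kraus operators in $\operatorname{span}\{E_1,\dots,E_m\}$.
\end{definition}

\begin{definition}[Approximate nondegeneracy]
Unitaries $E_1,\dots,E_m$ on $\C^N$ form a \emph{unitary error set} if $\tr(E_i^\dagger E_j)=0$ whenever $i\ne j$. A code $V$ is \emph{$\delta$-approximately nondegenerate} for this set if
\[
1-\delta\le\Big\|\sum_{i=1}^mE_iVx_i\Big\|\le1+\delta
\]
for all $x_1,\dots,x_m\in\C^K$ with $\sum_i\|x_i\|^2=1$.
\end{definition}

The following is the only result of~\cite{MTW25} that we use.

\begin{theorem}[{\cite[Theorem 1.10]{MTW25}}]\label{thm:decode}
If $V$ is $\delta$-approximately nondegenerate for a unitary error set and $\delta<1$, then $V$ corrects that set with disturbance $\delta$.
\end{theorem}

\subsection{Our contributions}

\subsubsection{Universal codes}

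No code with $K\ge2$ can handle all unitary error sets. For instance, if $N$ is even, there is a traceless reflection $E$ that fixes one codeword and negates another, and $\{I,E\}$ is not correctable. We therefore fix a dictionary from which the errors are drawn.

\begin{definition}[Universal code]
A \emph{dictionary} is a finite set $\calD$ of unitaries on $\C^N$, not necessarily orthogonal. A code is \emph{$(m,\delta)$-universal for $\calD$} if it is $\delta$-approximately nondegenerate for every unitary error set of size $m$ contained in $\calD$.
\end{definition}

The main example is the \emph{Pauli dictionary} on $n$ qudits of dimension $q$. Here $N=q^n$, the dictionary has $N^2$ elements, and every subset is a unitary error set.

Universality is a property of the encoder. The decoder in Theorem~\ref{thm:decode} depends on the error set, and this cannot be avoided: a decoder that undid every single Pauli would also undo the completely depolarizing channel.

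\subsubsection{Main results}

Our first theorem gives the universality of Haar random codes. The logarithms in it are added to $K$ and do not multiply it.

\begin{theorem}[Haar random codes are universal]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\calD$ be a dictionary of $M$ unitaries on $\C^N$, let $1\le m\le M$, and put
\[
\Lambda=K+\log N\cdot\log(eM/m),\qquad \delta=C\sqrt{m\Lambda/N}.
\]
If $\delta<1$, then with probability at least $1-e^{-\Lambda}$ a Haar random code $\bV:\C^K\to\C^N$ is $(m,\delta)$-universal for $\calD$. In that event it corrects every unitary error set of size $m$ in $\calD$ with disturbance $\delta$.
\end{theorem}

The second theorem is a Hamming bound with no nondegeneracy assumption.

\begin{theorem}[The Hamming bound for arbitrary encoders]\label{thm:converse}
Let $N=q^n$ and $1\le m\le N^2$, and let $\Enc$ be any channel from $\C^K$ to $\C^N$. There is a channel $\calN$ that applies a random one of at most $m$ Paulis such that every channel $\Dec$ satisfies
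\[
\tfrac12\|\Dec\circ\calN\circ\Enc-\mathrm{id}\|_\diamond\ge1-\frac1{K^2}-\sqrt{\frac N{Km}}.
\]
\end{theorem}

The third theorem shows that both terms of $\Lambda$ are needed, whatever the code.

\begin{theorem}[Lower bounds on the nondegeneracy parameter]\label{thm:lower}
Let $2\le m\le N$.
\begin{enumerate}
\item If $N=q^n$, every code of dimension $K$ that is $(m,\delta)$-universal for the Pauli dictionary has $\delta\ge\frac16\min\{1,\sqrt{Km/N}\}$.
\item There are absolute constants $c,N_0>0$ such that the following holds. If $m$ and $N\ge N_0$ are powers of two and $M\ge N^{14}$, there is a dictionary of at most $M$ unitaries for which every $(m,\delta)$-universal code of dimension $K$ has
\[
\delta\ge c\cdot\min\Big\{1,\sqrt{m\,(K+\log m\cdot\log M)/N}\Big\}.
\]
\end{enumerate}
\end{theorem}

The first part matches Theorem~\ref{thm:main} up to a constant when $K\ge(\log N)^2$. The second matches it for all $K$ when $m\ge N^{\Omega(1)}$. Both parts concern $\delta$, and neither is a lower bound on the disturbance.

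\subsubsection{Consequences of our results}

\begin{corollary}\label{cor:main}
Each of the following holds with probability at least $1-Ne^{-K}$ for a Haar random code of dimension $K$.
\begin{enumerate}
\item (All Pauli error sets.) Let $N=q^n$ and $K\ge(\log N)^2$. For every $m$, the code corrects every set of $m$ Paulis with disturbance $O(\sqrt{Km/N})$.
\item (All errors of bounded complexity.) Let $N=2^n$ with $n\ge2$, fix a finite set of two-qubit gates, and let $1\le L\le K/(n\log n)$. For every $m$, the code corrects with disturbance $O(\sqrt{Km/N})$ every unitary error set of size $m$ whose members are circuits of at most $L$ gates. The implied constant depends only on the gate set.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $\log M=2\log N$, and in the second $\log M=O(L\log n)$. Hence $\Lambda=O(K)$ in both. Apply Theorem~\ref{thm:main} and take a union bound over the at most $N$ values of $m$ with $\delta<1$. For the other values there is nothing to prove, since the disturbance never exceeds $1$.
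\end{proof}

For example, take a qubit code $V$ as in the first item, and let $m$ be the number of Paulis of weight at most $t$. Clifford unitaries permute the Paulis up to phases. So for \emph{every} Clifford $U$, the code $UV$ corrects $t$-local errors with disturbance $O(\sqrt{Km/N})$.

\subsection{Related work}

\paragraph{Approximate quantum error correction.}
The closest work is~\cite{MTW25}, which treats one fixed set (the case $M=m$) using the matrix concentration inequalities of~\cite{BBvH23}. Gaussian matrices of the kind that arise in that case were studied earlier by Haagerup and Thorbj{\o}rnsen~\cite{HT99}, and we make no claim of novelty for it. Elimelech, Albert, and Barg~\cite{EAB26a,EAB26b} develop a general theory of correcting all channels generated by a given error set. Rizzo et al.~\cite{RGL26} bound the average fidelity of Haar random codes for a given family of orthogonal errors. The word ``universal'' appears in~\cite{EAB26b,RGL26} with meanings different from ours. In these analyses the errors are not chosen as a function of the code.

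\paragraph{Manipulation detection.}
For $m=2$ and the Pauli dictionary, universality says that $\|V^\dagger PV\|$ is small for all Paulis $P\ne I$. These are the Pauli manipulation detection codes of Bergamaschi~\cite{Ber24}. Boddu and Kapshikar~\cite{BK23} study detection of other families of unitaries. Summing such pairwise bounds gives universality only for $m\ll\sqrt{N/K}$. The first part of Theorem~\ref{thm:lower} extends to larger $m$ an averaging argument of Ichikawa and Yasunaga~\cite{IY25}.

\paragraph{Restricted isometries.}
Universality is a block restricted isometry property, with blocks $EV$ of width $K$. For $K=1$ and the Paulis on one qudit, it is the restricted isometry property of a Gabor system. Krahmer, Mendelson, and Rauhut~\cite{KMR14} proved this property for $m\log^2m\log^2N\ll N$, and we borrow their decoupling and self-bounding steps. Burstein, Iosevich, and Krause~\cite{BIK26} recently saved a logarithm for subsampled Fourier and Walsh matrices by an entropy argument. Our concern is the dependence on $K$, which does not arise in these scalar results. The use of subgroups in our last lower bound is in the spirit of~\cite{BLL19}.

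\paragraph{Chaining.}
Our covering lemmas refine Maurey's empirical method (see~\cite{Car85}). The recursions in Section~\ref{sec:main} are averaged forms of van Handel's contraction principle~\cite{vH18}, which he also applies to norms of Gaussian matrices. Lemma~\ref{lem:alpha} plays the role of Talagrand's chaining theorem for ellipsoids~\cite{Tal14}. Working under the law of the maximizer is an idea that goes back to Fernique.

\subsection{Notation}

Logarithms are natural, and $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the trace norm. When a space of matrices is the domain or range of a linear map, it carries the Frobenius inner product. A \emph{standard Gaussian} vector or matrix has independent centered complex Gaussian entries, whose real and imaginary parts are independent with variance $1/2$. Relative entropy is denoted by $\KL$.

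In Sections~\ref{sec:cover} and~\ref{sec:main}, the dictionary is $\{E_1,\dots,E_M\}$, and we put $\kappa=\log(eM/m)\ge1$, so that $\Lambda=K+\kappa\log N$. We assume there that $N\ge3$ and $m\Lambda\le N$. Both follow from $\delta<1$ if $C$ is large. We use four standard facts.
\begin{enumerate}
\item[(F1)] The unit sphere of $\C^d$ has an $\epsilon$-net of size at most $(1+2/\epsilon)^{2d}$.
\item[(F2)] If $f$ is an $L$-Lipschitz function of a standard Gaussian, then $\Pr[f\ge\E f+Lt]\le e^{-t^2}$ for $t\ge0$ \cite[Theorem 5.6]{BLM13}. Hence the maximum of $R$ such variables, each of mean at most $\mu$, has mean at most $\mu+O(L\sqrt{\log 2R})$.
\item[(F3)] For i.i.d.\ random $d_1\times d_2$ matrices $Y_1,\dots,Y_s$,
\[
\E\Big\|\frac1s\sum_aY_a-\E Y_1\Big\|\lesssim\sqrt{\log(d_1+d_2)\cdot\E\|Y_1\|^2/s}.
\]
This follows from symmetrization and the matrix Khintchine inequality \cite[Theorem 4.1.1]{Tro15}.
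\item[(F4)] For $1\le p\le\infty$, the $\ell_p$ distance between the sorted spectra of two Hermitian matrices is at most the Schatten $p$-norm of their difference~\cite{Bha97}.
\end{enumerate}

\section{Nearby mixtures of errors have short descriptions}\label{sec:cover}

Our chaining argument will learn the adversary's choice in stages. This section bounds the cost of one stage: given a rough estimate of a combination of errors, how accurately can we describe a better estimate using $O(r)$ bits? We need the answer to improve when the two estimates are close.

\begin{definition}[Mixtures]
A \emph{mixture} is a pair $(p,u)$, where $p$ is a probability distribution on $[M]$ and $u:[M]\to\C^K$ satisfies $\sum_ip(i)\|u(i)\|^2\le1$. Let $r\ge1$ be an integer and let $\eta,\zeta>0$. An \emph{$(r,\eta,\zeta)$-cluster} is a set $\calP$ of at most $\exp(e^r)$ mixtures for which there is a mixture $(p^0,u^0)$, its \emph{center}, with
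\[
\KL(p\,\|\,p^0)\le\eta^2,\qquad\sum_ip(i)\|u(i)-u^0(i)\|^2\le\zeta^2\qquad\text{for all }(p,u)\in\calP.
\]
\end{definition}

We describe a mixture by samples from it. The next lemma shows that such descriptions can be taken from a short list.

\begin{lemma}\label{lem:list}
Let $r\ge1$ and let $Q$ be a probability measure. Suppose we are given at most $\exp(e^r)$ pairs $(P,\calG)$, each consisting of a probability measure with $\KL(P\|Q)\le2r$ and an event with $P(\calG)\ge1/2$. Then some set of at most $e^{7r}$ points meets every $\calG$.
\end{lemma}

\begin{proof}
By data processing, $2r\ge\frac12\log(1/Q(\calG))-\log2$, so $Q(\calG)\ge e^{-4r}/4$. Draw $\lfloor e^{7r}\rfloor\ge6e^{5r}$ independent points from $Q$. They all miss a given $\calG$ with probability at most $\exp(-\frac32e^r)$. A union bound finishes the proof.
\end{proof}

\subsection{Descriptions in operator norm}

A mixture defines linear maps $A_{p,u}:\C^{N\times K}\to\C^N$ and $\Psi_p:\C^{N\times N}\to\C^{N\times N}$ by
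\[
A_{p,u}(G)=\sum_ip(i)\,E_iG\,u(i),\qquad\Psi_p(\rho)=\sum_ip(i)\,E_i^\dagger\rho E_i .
\]
The adjoint of the first is $A_{p,u}^\dagger y=\sum_ip(i)\,E_i^\dagger y\,u(i)^\dagger$. To approximate both maps together, we set $\Gamma_{p,u}=A_{p,u}\oplus\Psi_p$. Note that $\|\Gamma_{p,u}\|\le1$.

\begin{lemma}\label{lem:op}
For every $(r,\eta,\zeta)$-cluster $\calP$, there is a list of at most $e^{7r}$ operators such that each $\Gamma_{p,u}$ with $(p,u)\in\calP$ is within operator norm distance
\[
O\Big(\sqrt{\big(\eta^2\log N+\zeta^2(K+\log N)\big)/r}\Big)
\]
of the list.
\end{lemma}

\begin{proof}
If $\eta^2>r$, the list $\{0\}$ works. Otherwise put $s=\lfloor r/\eta^2\rfloor\ge r/(2\eta^2)$ and $\sigma=\zeta/\eta$. Let $P_{p,u}$ be the law of $s$ independent pairs $(i_a,v_a)$, where $i_a\sim p$ and $v_a=u(i_a)+\sigma\xi_a$ with $\xi_a\in\C^K$ an independent standard Gaussian. By the chain rule,
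\[
\KL(P_{p,u}\,\|\,P_{p^0,u^0})\le s\,(\eta^2+\zeta^2/\sigma^2)\le2r.
\]
A sample determines an operator $\widehat\Gamma$, namely the direct sum of $G\mapsto\frac1s\sum_aE_{i_a}Gv_a$ and $\rho\mapsto\frac1s\sum_aE_{i_a}^\dagger\rho E_{i_a}$. Without the Gaussian noise, $\widehat\Gamma$ would be an average of $s$ i.i.d.\ operators with mean $\Gamma_{p,u}$ and mean squared norm at most $2$. So (F3) gives
\[
\E\|\widehat\Gamma-\Gamma_{p,u}\|\lesssim\sqrt{\frac{\log N}s}+\frac\sigma{\sqrt s}\,\E\|\Xi\|,
\qquad\text{where }\ \Xi(G)=\frac1{\sqrt s}\sum_aE_{i_a}G\xi_a .
\]
We bound $\Xi$ by a moment computation as in~\cite{HT99}. Condition on the indices $i_a$. We have
\[
\Xi\Xi^\dagger=\frac1s\sum_{c=1}^K\sum_{a,b=1}^s\xi_{a,c}\,\overline{\xi_{b,c}}\;E_{i_a}E_{i_b}^\dagger .
\]
Wick's formula expands $\E\tr(\Xi\Xi^\dagger)^d$ as a sum over permutations $\pi$ of $[d]$. The permutation $\pi$ contributes $s^dK^{\mathrm{cycles}(\pi)}$ terms, each equal to $s^{-d}$ times the trace of a unitary. Therefore
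\[
\E\|\Xi\|^{2d}\le N\sum_\pi K^{\mathrm{cycles}(\pi)}=N\cdot K(K+1)\cdots(K+d-1).
\]
Taking $d=\lceil\log N\rceil$ gives $\E\|\Xi\|\lesssim\sqrt{K+\log N}$. Thus $\E\|\widehat\Gamma-\Gamma_{p,u}\|$ obeys the claimed bound. By Markov's inequality, the error is at most twice its mean with probability at least $1/2$. Apply Lemma~\ref{lem:list} to these events.
\end{proof}

\subsection{Descriptions in Euclidean norm}

For a positive semidefinite matrix $B$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros, define
\[
\omega_r(B)=\frac1r\sum_{j=1}^rj\,\lambda_j .
\]
Roughly, this is the part of $\tr B$ carried by eigenvalues with index of order $r$. It is positively homogeneous and monotone in the semidefinite order. By (F4),
\begin{equation}\label{eq:perturb}
|\omega_r(B)-\omega_r(B')|\le\min\big\{\|B-B'\|_1,\ \sqrt r\,\|B-B'\|_F,\ r\|B-B'\|\big\}.
\end{equation}

\begin{lemma}\label{lem:vec}
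Let $\calP$ be an $(r,\eta,\zeta)$-cluster, and let $T_1,\dots,T_M$ be linear maps of norm at most $1$ from $\C^K$ to a finite-dimensional Hilbert space. Write $B_p=\sum_ip(i)T_iT_i^\dagger$. There is a list of at most $e^{12r}$ vectors such that, for each $(p,u)\in\calP$, the vector $\sum_ip(i)T_iu(i)$ is within distance
\[
O\bigg(\frac1{\sqrt r}\Big(\eta+\sqrt\Lambda\,\zeta^2+\frac{\omega_r(B_p)}{\sqrt\Lambda}\Big)\bigg)
\]
of the list.
\end{lemma}

\begin{proof}
We first cover an ellipsoid. Let $B\succeq0$ and $\varrho=\sqrt{2\omega_r(B)/r}$. We claim that the image of the unit ball under $B^{1/2}$ is covered by $(3e)^{2r}$ balls of radius $2\varrho$. We may assume that $B\ne0$ and that the dimension is at least $r$. For $j\le r$ we have $\lambda_jj^2/2\le r\omega_r(B)$, that is, $\sqrt{\lambda_j}\le r\varrho/j$. So projecting onto the top $r$ eigenvectors moves each point of the image by at most $\varrho$. The projection lies in the ellipsoid $\mathcal K\subseteq\C^r$ with semiaxes $r\varrho/j\ge\varrho$. The balls of radius $\varrho/2$ around a maximal $\varrho$-separated subset of $\mathcal K$ have disjoint interiors and lie in $\frac32\mathcal K$. Comparing volumes, there are at most $\prod_{j\le r}(3r/j)^2\le(3e)^{2r}$ of them. This proves the claim.

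If $\eta^2>r$, the list $\{0\}$ proves the lemma. Otherwise put $s=\lfloor r/\eta^2\rfloor$, draw $i_1,\dots,i_s$ independently from $p$, and let $\widehat B=\frac1s\sum_aT_{i_a}T_{i_a}^\dagger$. Since $\|T_iT_i^\dagger\|_F^2\le K$, Markov's inequality shows that each of the following fails with probability at most $1/6$:
\begin{gather*}
\Big\|\frac1s\sum_aT_{i_a}u(i_a)-\sum_ip(i)T_iu(i)\Big\|^2\le\frac6s,\\
\frac1s\sum_a\|u(i_a)-u^0(i_a)\|^2\le6\zeta^2,\qquad\|\widehat B-B_p\|_F^2\le\frac{6K}s .
\end{gather*}
Apply Lemma~\ref{lem:list} with $Q=(p^0)^{\otimes s}$. It gives at most $e^{7r}$ index sequences such that each member of $\calP$ satisfies all three inequalities for one of them.

The map $R(v_1,\dots,v_s)=s^{-1/2}\sum_aT_{i_a}v_a$ has $RR^\dagger=\widehat B$. So the second inequality places $\frac1s\sum_aT_{i_a}u(i_a)$ in the ellipsoid
\[
\frac1s\sum_aT_{i_a}u^0(i_a)+\sqrt6\,\zeta\,\widehat B^{1/2}(\text{unit ball}),
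\]
which depends only on the index sequence. Cover each of these ellipsoids using the claim. This gives at most $e^{7r}(3e)^{2r}\le e^{12r}$ centers. The third inequality and~\eqref{eq:perturb} give $\omega_r(\widehat B)\le\omega_r(B_p)+\sqrt{12K}\,\eta$. Together with the first inequality, the total error is at most a constant times
\[
\frac1{\sqrt r}\Big(\eta+\zeta\sqrt{\omega_r(B_p)+\sqrt K\eta}\Big)
\le\frac1{\sqrt r}\Big(\eta+\sqrt\Lambda\,\zeta^2+\frac{\omega_r(B_p)+\sqrt K\eta}{\sqrt\Lambda}\Big).
\]
The lemma follows because $K\le\Lambda$.
\end{proof}

For a fixed matrix $B$, the numbers $\omega_r(B)$ sum to $O(\tr B)$ along a geometric sequence of $r$'s. On average, this remains true when $B$ evolves as a martingale.

\begin{lemma}\label{lem:spectral}
Let $B_0,B_1,\dots$ be a martingale of positive semidefinite matrices, and let $r_0,r_1,\dots$ be positive integers with $r_{k+1}\ge2r_k$. Then $\sum_k\E\,\omega_{r_k}(B_k)\le2\,\E\tr B_0$.
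\end{lemma}

\begin{proof}
Let
\[
h_r(B)=\sum_j\min\{j/r,1\}\,\lambda_j=\frac1r\sum_{l=0}^{r-1}\big(\tr B-\lambda_1-\dots-\lambda_l\big).
\]
The sum of the top $l$ eigenvalues is convex in $B$, so $h_r$ is concave. Comparing coefficients gives $h_{r_k}-h_{r_{k+1}}\ge\frac12\omega_{r_k}$. By Jensen's inequality,
\[
\E\,h_{r_{k+1}}(B_{k+1})\le\E\,h_{r_{k+1}}(B_k)\le\E\,h_{r_k}(B_k)-\tfrac12\E\,\omega_{r_k}(B_k).
\]
Now sum over $k$ and use $0\le h_r(B)\le\tr B$.
\end{proof}

\section{Haar random codes are universal}\label{sec:main}

We now prove Theorem~\ref{thm:main}. Throughout, $S$ ranges over the $m$-element subsets of $[M]$ that index unitary error sets, and we assume there is at least one. For $G\in\C^{N\times K}$, define
\[
X_S(G):(\C^K)^S\to\C^N,\qquad X_S(G)\,x=\sum_{i\in S}E_iGx_i .
\]
We want all the maps $X_S(\bV)$ to be close to isometries. As in~\cite{MTW25}, we first replace $\bV$ by a Gaussian matrix. Decoupling then reduces the problem to the following estimate, in which one factor is deterministic.

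\begin{proposition}\label{prop:key}
For $h\in\C^N$, let $\nu(h)$ be the maximum over $S$ of the operator norm of the $N\times m$ matrix with columns $(E_i^\dagger h)_{i\in S}$. For a fixed $H\in\C^{N\times K}$, put
\[
b(H)=\max\Big\{\max_S\|X_S(H)\|,\ \max_{j\in[M],\ \|v\|=1}\nu(E_jHv)\Big\}.
\]
If $\bG$ is a standard Gaussian $N\times K$ matrix, then
\[
\E\max_S\|X_S(H)^\dagger X_S(\bG)\|\lesssim b(H)\sqrt{m\Lambda}.
\]
\end{proposition}

\paragraph{Intuition for the proof.}
The left side is the supremum of a Gaussian process whose index is a product $A^\dagger y$. We regard the maximizing index as a random variable and reveal it through finer and finer partitions. At each stage our estimate of it is a conditional expectation. Section~\ref{sec:cover} bounds the cost of a stage by three quantities: the entropy lost by the estimate of the error set, the squared change in the estimated coefficients, and a slice $\omega_r$ of a spectrum. Each of these telescopes over the stages. This is why the number of stages never multiplies $K$.

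\subsection{The partitions}

By homogeneity we may assume $b(H)=\sqrt m$. Let $\Theta$ be the set of triples $\theta=(S,x,x')$, where $x$ and $x'$ belong to a $\frac14$-net of the unit sphere of $(\C^K)^S$. By (F1),
\[
\log|\Theta|\le m\kappa+4mK\log9\le9m\Lambda .
\]
Given $\theta$, let $p$ be uniform on $S$. Put $u(i)=\sqrt m\,x_i$ and $u'(i)=\sqrt m\,x_i'$ for $i\in S$, and set both to zero elsewhere. Then $(p,u)$ and $(p,u')$ are mixtures. Define
\begin{gather*}
A=A_{p,u},\qquad\Psi=\Psi_p,\qquad\Gamma=A\oplus\Psi,\qquad W=\sum_jp(j)E_jHH^\dagger E_j^\dagger,\\
y=A_{p,u'}(H),\qquad\rho=yy^\dagger,\qquad z=A^\dagger y .
\end{gather*}
We have $y=X_S(H)x'/\sqrt m$ and $W=X_S(H)X_S(H)^\dagger/m$. Also $A^\dagger h=m^{-1/2}\sum_{i\in S}E_i^\dagger h\,x_i^\dagger$, so $\|A^\dagger h\|_F\le\nu(h)/\sqrt m$. Our normalization therefore gives
\begin{equation}\label{eq:bounds}
\|y\|\le1,\qquad\|z\|_F\le1,\qquad\|W\|\le1,\qquad\|A^\dagger E_jH\|\le1\ \text{ for all }j\in[M],
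\end{equation}
where $A^\dagger E_jH$ is viewed as a map from $\C^K$ to $\C^{N\times K}$.

Since $\langle X_S(H)x',X_S(G)x\rangle=m\langle z,G\rangle$, the net property yields
\begin{equation}\label{eq:net}
\max_S\|X_S(H)^\dagger X_S(\bG)\|\le2m\max_{\theta\in\Theta}\re\langle z,\bG\rangle .
\end{equation}
From now on $\theta$ is the random maximizer on the right, with ties broken by a fixed rule. We discard the elements of $\Theta$ that have probability zero. All the objects above are now random variables, and our task is to show $\E\re\langle z,\bG\rangle\lesssim\sqrt\Lambda$.

Let $r_k=64^k\lceil9\Lambda\rceil$, and let $J\ge1$ be the least integer with $64^J\ge m$. Then
\[
J\le2\log N\le r_0/4,\qquad\log|\Theta|\le r_J,\qquad\log|\Theta|\le Nr_0\le e^{r_0}.
\]
For $0\le k\le J$, define the best approximation errors
\[
\alpha_k=\min_{\widehat\Gamma}\big(\E\|\Gamma-\widehat\Gamma\|^2\big)^{1/2},\qquad
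\beta_k=\min_{\widehat z}\E\|z-\widehat z\|_F .
\]
Here $\widehat\Gamma$ and $\widehat z$ range over functions on $\Theta$ that take at most $e^{r_k}$ values. We have $\alpha_0,\beta_0\le1$ and $\alpha_J=\beta_J=0$.

Fix minimizers at every level. For $k<J$, let $\calF_k$ be the partition of $\Theta$ generated by the minimizers at levels $0,\dots,k$. Let $\calF_J$ be the partition into singletons. The partitions are nested, and $\calF_k$ has at most $e^{3r_k}$ cells. A subscript $k$ on $p,A,\Psi,\Gamma,W,y,\rho,z$, or on a product of these in parentheses, denotes conditional expectation given $\calF_k$. The minimizers at level $k$ are $\calF_k$-measurable, so Jensen's inequality and the triangle inequality give
\begin{equation}\label{eq:near}
\big(\E\|\Gamma-\Gamma_k\|^2\big)^{1/2}\le2\alpha_k,\qquad\E\|z-z_k\|_F\le2\beta_k .
\end{equation}

For the coefficients we use the weighted averages
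\[
u_k(i)=\E[\,p(i)u(i)\mid\calF_k\,]\,/\,p_k(i),
\]
with $u_k(i)=0$ if $p_k(i)=0$, and we define $u_k'$ in the same way. By Cauchy--Schwarz, $(p_k,u_k)$ and $(p_k,u_k')$ are mixtures. By linearity, $\Gamma_k=\Gamma_{p_k,u_k}$ and $y_k=A_{p_k,u'_k}(H)$. For $1\le k<J$, we measure their movement by
\begin{align*}
\eta_k^2&=\KL(p_{k+1}\,\|\,p_{k-1})+\kappa/J,\\
\zeta_k^2&=\sum_ip_{k+1}(i)\Big(\|u_{k+1}(i)-u_{k-1}(i)\|^2+\|u'_{k+1}(i)-u'_{k-1}(i)\|^2\Big)+1/J .
\end{align*}

\begin{lemma}\label{lem:budget}
We have $\sum_k\E\eta_k^2\le3\kappa$ and $\sum_k\E\zeta_k^2\le5$.
\end{lemma}

\begin{proof}
Let $\mathrm{Ent}$ denote Shannon entropy. Since $p_k$ is a martingale,
\[
\E\,\KL(p_{k+1}\|p_{k-1})=\E\,\mathrm{Ent}(p_{k-1})-\E\,\mathrm{Ent}(p_{k+1}).
\]
All these entropies lie between $\log m$ and $\log M$, so the differences sum to at most $2\kappa$.

Next let $\phi_k=\E\sum_ip_k(i)\|u_k(i)\|^2\in[0,1]$. Both $p_k(i)$ and $p_k(i)u_k(i)$ are martingales, so expanding the square gives
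\[
\E\sum_ip_{k+1}(i)\|u_{k+1}(i)-u_{k-1}(i)\|^2=\phi_{k+1}-\phi_{k-1}.
\]
These differences sum to at most $2$, and the same holds for $u'$.
\end{proof}

To apply Section~\ref{sec:cover} at a level $1\le k<J$, put $r=r_{k-1}$ and split each cell of $\calF_{k-1}$ into \emph{classes}. The points with $\max\{\eta_k,\zeta_k\}>\sqrt r$ form one \emph{exceptional} class. We group the other points by the pair $(\eta,\zeta)$ obtained by rounding $\eta_k$ and $\zeta_k$ up to integer powers of two. Both entries lie in $[J^{-1/2},2\sqrt r]$, so there are at most $e^{3r}(r^2+1)\le e^{4r}$ classes in all.

As $\theta$ ranges over a nonexceptional class, the mixtures $(p_{k+1},u_{k+1})$ form an $(r,\eta,\zeta)$-cluster with center $(p_{k-1},u_{k-1})$. The same is true for $u'$. At every point of the class, $\eta\le2\eta_k$ and $\zeta\le2\zeta_k$.

\subsection{Approximating the operators}

\begin{lemma}\label{lem:alpha}
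We have $\sum_{k=0}^Jr_k\alpha_k^2\lesssim\Lambda$.
\end{lemma}

\begin{proof}
Fix $1\le k<J$ and $r=r_{k-1}$. On each nonexceptional class, approximate $\Gamma_{k+1}$ using Lemma~\ref{lem:op}. On the exceptional classes, approximate it by $0$. This defines a function $\widehat\Gamma$ with at most $e^{11r}\le e^{r_k}$ values. At every point, including the exceptional ones,
\[
\|\Gamma_{k+1}-\widehat\Gamma\|^2\lesssim\gamma_k/r,\qquad\text{where }\ \gamma_k=\eta_k^2\log N+\zeta_k^2(K+\log N).
\]
Thus $\widehat\Gamma$ is a competitor in the definition of $\alpha_k$. Using~\eqref{eq:near} at level $k+1$ and $r_{k+1}=64r_k$, we obtain
\[
\sqrt{r_k}\,\alpha_k\le\tfrac14\sqrt{r_{k+1}}\,\alpha_{k+1}+O\big(\sqrt{\E\gamma_k}\big).
\]
Take $\ell_2$ norms over $k$ and absorb the first term on the right into the left. The lemma follows, because $\sum_k\E\gamma_k\lesssim\Lambda$ by Lemma~\ref{lem:budget} and $r_0\alpha_0^2\lesssim\Lambda$.
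\end{proof}

It follows that conditional expectation nearly respects the two products we need.

\begin{lemma}\label{lem:product}
If $(R,v)$ is $(A^\dagger,y)$ or $(\Psi,\rho)$, then
\[
\sum_{k=0}^J\sqrt{r_k}\;\E\|(Rv)_k-R_kv_k\|_F\lesssim\sqrt\Lambda .
\]
\end{lemma}

\begin{proof}
The martingale property gives
\[
(Rv)_k-R_kv_k=\sum_{l=k}^{J-1}\E\big[(R_{l+1}-R_l)(v_{l+1}-v_l)\mid\calF_k\big].
\]
By~\eqref{eq:near} and Jensen's inequality, $\E\|R_{l+1}-R_l\|^2\le4\alpha_l^2$. Since $\|v\|_F\le1$ and martingale increments are orthogonal, $\sum_l\E\|v_{l+1}-v_l\|_F^2\le1$. Finally, $\sum_{k\le l}\sqrt{r_k}\le2\sqrt{r_l}$. By Cauchy--Schwarz, the sum in the statement is at most $4(\sum_lr_l\alpha_l^2)^{1/2}$. Now apply Lemma~\ref{lem:alpha}.
\end{proof}

\subsection{Approximating the product}

\begin{lemma}\label{lem:beta}
We have $\sum_{k=0}^J\sqrt{r_k}\,\beta_k\lesssim\sqrt\Lambda$.
\end{lemma}

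\begin{proof}
In this proof $k$ ranges over $1\le k<J$, and $r$ stands for $r_{k-1}$.

\emph{Linearizing.} Put $d_k=y_{k+1}-y_{k-1}$, so that $\sum_k\E\|d_k\|^2\le2$. Write
\begin{equation}\label{eq:split}
z_{k+1}=A_{k+1}^\dagger y_{k-1}+A_{k-1}^\dagger y_{k+1}-A_{k-1}^\dagger y_{k-1}+e_k,
\end{equation}
where
\[
e_k=(A_{k+1}-A_{k-1})^\dagger d_k+\big(z_{k+1}-A_{k+1}^\dagger y_{k+1}\big).
\]
The first part of $e_k$ has expected norm at most $2\alpha_{k-1}(\E\|d_k\|^2)^{1/2}$. So Cauchy--Schwarz and Lemmas~\ref{lem:alpha} and~\ref{lem:product} give
\begin{equation}\label{eq:rem}
\sum_k\sqrt{r_k}\;\E\|e_k\|_F\lesssim\sqrt\Lambda .
\end{equation}
The third term of~\eqref{eq:split} is constant on each class. We will describe the first two using Lemma~\ref{lem:vec}.

\emph{The first term.} The conjugate transpose of the matrix $A_{k+1}^\dagger y_{k-1}$ is $\sum_ip_{k+1}(i)T_iu_{k+1}(i)$, where $T_iv=v\,y_{k-1}^\dagger E_i$. These maps have norm at most $1$ and are constant on each class. The operator $B_k=\sum_ip_{k+1}(i)T_iT_i^\dagger$ is right multiplication by $\Psi_{k+1}(y_{k-1}y_{k-1}^\dagger)$ on $\C^{K\times N}$. It therefore has the same spectrum as $I_K\otimes\Psi_{k+1}(y_{k-1}y_{k-1}^\dagger)$. Now
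\[
y_{k-1}y_{k-1}^\dagger\preceq2y_{k+1}y_{k+1}^\dagger+2d_kd_k^\dagger\preceq2\rho_{k+1}+2d_kd_k^\dagger,
\]
and $\Psi_{k+1}$ preserves positivity and trace. Using the trace norm and Frobenius norm bounds in~\eqref{eq:perturb},
\[
\tfrac12\omega_r(B_k)\le\omega_r\big(I_K\otimes(\Psi\rho)_{k+1}\big)+\sqrt{rK}\,\big\|(\Psi\rho)_{k+1}-\Psi_{k+1}\rho_{k+1}\big\|_F+K\|d_k\|^2 .
\]
The matrices $I_K\otimes(\Psi\rho)_{k+1}$ form a positive semidefinite martingale of trace at most $K$. Lemmas~\ref{lem:spectral} and~\ref{lem:product} now give
\begin{equation}\label{eq:B1}
\sum_k\E\,\omega_{r_{k-1}}(B_k)\lesssim K+\sqrt{K\Lambda}+K\lesssim\Lambda .
\end{equation}

\emph{The second term.} We have $A_{k-1}^\dagger y_{k+1}=\sum_jp_{k+1}(j)T_j'u'_{k+1}(j)$, where $T_j'=A_{k-1}^\dagger E_jH$. These maps are also constant on each class, and they have norm at most $1$ by~\eqref{eq:bounds} and convexity. The corresponding operator is
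\[
B_k'=\sum_jp_{k+1}(j)\,T'_j(T_j')^\dagger=A_{k-1}^\dagger W_{k+1}A_{k-1}.
\]
Since $0\preceq W\preceq I$,
\[
A_{k-1}^\dagger WA_{k-1}\preceq2A^\dagger WA+2\|A-A_{k-1}\|^2I .
\]
Take conditional expectations given $\calF_{k+1}$ and use the operator norm bound in~\eqref{eq:perturb}. With~\eqref{eq:near}, this yields
\[
\tfrac12\E\,\omega_r(B_k')\le\E\,\omega_r\big((A^\dagger WA)_{k+1}\big)+4r_{k-1}\alpha_{k-1}^2 .
\]
By~\eqref{eq:bounds}, $\tr(A^\dagger WA)=\sum_jp(j)\|A^\dagger E_jH\|_F^2\le K$. Lemmas~\ref{lem:spectral} and~\ref{lem:alpha} give
\begin{equation}\label{eq:B2}
\sum_k\E\,\omega_{r_{k-1}}(B_k')\lesssim\Lambda .
\end{equation}

\emph{The recursion.} On each nonexceptional class, replace the first two terms of~\eqref{eq:split} by their approximations from Lemma~\ref{lem:vec}. On the exceptional classes, replace them by $0$. There each term has norm at most $1\le(\eta_k+\sqrt\Lambda\zeta_k^2)/\sqrt r$, so the same error bound holds. Keep the third term and drop $e_k$. The result is a function on $\Theta$ with at most $e^{4r}e^{24r}\le e^{r_k}$ values, so it competes in the definition of $\beta_k$. By~\eqref{eq:near} at level $k+1$,
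\[
\sqrt{r_k}\,\beta_k\le\tfrac14\sqrt{r_{k+1}}\,\beta_{k+1}+\sqrt{r_k}\,\E\|e_k\|_F
+O\bigg(\E\Big[\eta_k+\sqrt\Lambda\,\zeta_k^2+\frac{\omega_r(B_k)+\omega_r(B_k')}{\sqrt\Lambda}\Big]\bigg).
\]
Sum over $k$ and absorb the first term on the right into the left. Lemma~\ref{lem:budget} gives $\sum_k\E\zeta_k^2\le5$ and
\[
\sum_k\E\eta_k\le\sqrt{3\kappa J}\lesssim\sqrt\Lambda .
\]
The remaining terms are bounded by~\eqref{eq:rem}, \eqref{eq:B1}, and~\eqref{eq:B2}. Finally, $\sqrt{r_0}\,\beta_0\lesssim\sqrt\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Let $w:\Theta\to\C^{N\times K}$ be a deterministic function with $\|w\|_F\le2$ that takes at most $e^R$ values, where $R\ge1$. Let $Y$ be the maximum of $0$ and the numbers $\re\langle w,\bG\rangle/\|w\|_F$ over the nonzero values of $w$. Then $\Pr[Y>t]\le e^{R-t^2}$ for $t\ge0$, so $\E(Y-2\sqrt R)_+\le e^{-3R}$. Although $\theta$ depends on $\bG$, we have $\re\langle w(\theta),\bG\rangle\le\|w(\theta)\|_FY$ pointwise. Hence
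\[
\E\re\langle w(\theta),\bG\rangle\le2\sqrt R\;\E\|w(\theta)\|_F+2e^{-3R}.
\]
The functions $z_k$ on $\Theta$ are deterministic, because they depend only on the law of $\theta$. Apply the last bound to each term of $z=z_0+\sum_{k<J}(z_{k+1}-z_k)$. The increment $z_{k+1}-z_k$ takes at most $e^{3r_{k+1}}$ values, and its expected norm is at most $2\beta_k$. By Lemma~\ref{lem:beta},
\[
\E\re\langle z,\bG\rangle\lesssim\sqrt{r_0}+\sum_{k<J}\sqrt{r_k}\,\beta_k\lesssim\sqrt\Lambda .
\]
Together with~\eqref{eq:net} and $b(H)=\sqrt m$, this proves the proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Enlarge $\calD$ so that it is closed under adjoints. This at most doubles $M$ and $\Lambda$. Note that the adjoints of a unitary error set again form a unitary error set.

Let $\bG,\bH$ be independent standard Gaussian $N\times K$ matrices. Since $\E[\bG^\dagger E_i^\dagger E_j\bG]=\tr(E_i^\dagger E_j)I_K$, we have $\E[X_S(\bG)^\dagger X_S(\bG)]=NI$ for every $S$. Put
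\[
\Delta=\E\max_S\|X_S(\bG)^\dagger X_S(\bG)-NI\|,\qquad\mu=\E\max_S\|X_S(\bG)\|\le\sqrt{N+\Delta}.
\]
The pair $((\bG+\bH)/\sqrt2,(\bG-\bH)/\sqrt2)$ has the same law as $(\bG,\bH)$. Jensen's inequality, this substitution, and Proposition~\ref{prop:key} give
\begin{align*}
\Delta&\le\E\max_S\|X_S(\bG)^\dagger X_S(\bG)-X_S(\bH)^\dagger X_S(\bH)\|\\
&\le2\,\E\max_S\|X_S(\bH)^\dagger X_S(\bG)\|\lesssim\sqrt{m\Lambda}\;\E\,b(\bH).
\end{align*}

We next bound $\E\,b(\bH)$. For fixed $j$ and a fixed unit vector $v$, the vector $E_j\bH v$ is a standard Gaussian, just like the first column of $\bG$. Closure under adjoints therefore gives $\E\,\nu(E_j\bH v)\le\mu$. The function $\nu$ is a norm and is $\sqrt m$-Lipschitz. Restricting $v$ to a $\frac12$-net of size at most $5^{2K}$ loses at most a factor of $2$. Since $\log M\le\log N+\kappa\lesssim\Lambda$, (F2) gives $\E\,b(\bH)\lesssim\mu+\sqrt{m\Lambda}$. Thus
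\[
\Delta\lesssim\sqrt{m\Lambda(N+\Delta)}+m\Lambda .
\]
As $\Delta$ is finite and $m\Lambda\le N$, it follows that $\Delta\lesssim\sqrt{Nm\Lambda}$.

Now consider
\[
F(G)=\max_S\max_{\|x\|=1}\big|\,\|X_S(G)x\|-\sqrt N\,\big| .
\]
This function is $\sqrt m$-Lipschitz, and $\E F(\bG)\le\Delta/\sqrt N$. By (F2), with probability at least $1-e^{-\Lambda}$ we have $F(\bG)\le\delta_0\sqrt N$, where $\delta_0=O(\sqrt{m\Lambda/N})$. Choose $C$ so that $3\delta_0\le\delta<1$.

On this event, the singular values of every $X_S(\bG)/\sqrt N$ lie in $[1-\delta_0,1+\delta_0]$. Taking $x$ supported on one block shows the same for $\bG/\sqrt N$. The isometry $\bV=\bG(\bG^\dagger\bG)^{-1/2}$ is Haar random, because its law is invariant under left multiplication by unitaries. The map $X_S(\bV)$ applies $(\bG^\dagger\bG)^{-1/2}$ to each block and then applies $X_S(\bG)$. Its singular values therefore lie in
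\[
\Big[\frac{1-\delta_0}{1+\delta_0},\frac{1+\delta_0}{1-\delta_0}\Big]\subseteq[1-\delta,1+\delta].
\]
So $\bV$ is $(m,\delta)$-universal. The statement about disturbance follows from Theorem~\ref{thm:decode}.\qed

\section{Every universal code obeys similar bounds}

All three lower bounds come from averaging over error sets. We use the identity $\sum_PPBP^\dagger=N\tr(B)I$, where $P$ runs over the $N^2$ Paulis.

\subsection{Proof of Theorem~\ref{thm:converse}}

Let $\Phi$ be the projector onto a maximally entangled state in $\C^K\otimes\C^K$, and let $\sigma=(\mathrm{id}\otimes\Enc)(\Phi)$. Draw $P_1,\dots,P_m$ independently and uniformly from the Paulis. Let $\calN$ apply a uniformly random one of them, and put $\tau=(\mathrm{id}\otimes\calN)(\sigma)$. Then $\tau$ is an average of $m$ independent density matrices with mean $I/(KN)$, so $\E\|\tau-I/(KN)\|_F^2\le1/m$. Fix Paulis for which $\|\tau-I/(KN)\|_F^2\le1/m$.

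Given any decoder, let $O=(\mathrm{id}\otimes\Dec^\dagger)(\Phi)$. Then $0\preceq O\preceq I$ and $\tr O=N/K$, so $\|O\|_F^2\le N/K$. The decoded state passes the test $\Phi$ with probability
\[
\tr(O\tau)\le\frac{\tr O}{KN}+\|O\|_F\,\Big\|\tau-\frac I{KN}\Big\|_F\le\frac1{K^2}+\sqrt{\frac N{Km}} .
\]
The output of the identity channel passes with probability $1$. The difference is a lower bound on half the diamond distance.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

In both parts we may assume $\delta\le1$.

\paragraph{The Pauli dictionary.}
For any code $V$ we have $\sum_P\|V^\dagger PV\|_F^2=NK^2$, and the identity contributes $K$ to this sum. Let $S$ be a uniformly random set of $m$ Paulis. For a random pair of distinct members, $E_i^\dagger E_j$ is a uniformly random nonidentity Pauli, up to a phase. Hence
\[
\E\|X_S(V)^\dagger X_S(V)-I\|_F^2=m(m-1)\,\frac{NK^2-K}{N^2-1}.
\]
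If $V$ is $(m,\delta)$-universal, the left side is at most $mK(3\delta)^2$. So
\[
9\delta^2\ge(m-1)\frac{NK-1}{N^2-1}\ge\frac{Km}{4N},
\]
which proves the first part.

\paragraph{A dictionary that is hard for a random vector.}
Write $m=2^d$. Let $\ell$ be the largest power of two not exceeding $\min\{\frac12\log_2M,\,N/m\}$, and let $D=N/(m\ell)$. Identify $\C^N$ with $(\C^2)^{\otimes d}\otimes\C^\ell\otimes\C^D$. A vector $v$ then has blocks $v_{x,j}\in\C^D$, indexed by $x\in\{0,1\}^d$ and $j\in[\ell]$. Let $\calD_0$ consist of the $m2^\ell$ unitaries
\[
Z^b\otimes\operatorname{diag}(\pm1,\dots,\pm1)\otimes I_D,\qquad b\in\{0,1\}^d,
\]
where $Z^b=Z^{b_1}\otimes\cdots\otimes Z^{b_d}$. For any $x_1,\dots,x_\ell\in\{0,1\}^d$, the $m$ matrices
\[
E_b=Z^b\otimes\operatorname{diag}\big((-1)^{b\cdot x_1},\dots,(-1)^{b\cdot x_\ell}\big)\otimes I_D
\]
form a unitary error set. Their average is the projector onto the blocks $(x_j,j)$, so
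\[
\Big\|\frac1{\sqrt m}\sum_bE_bv\Big\|^2=m\sum_j\|v_{x_j,j}\|^2 .
\]
The difference between the largest and smallest values of this expression is
\[
f(v)=m\sum_{j=1}^\ell\Big(\max_x\|v_{x,j}\|^2-\min_x\|v_{x,j}\|^2\Big).
\]
Consequently, if $U$ is a unitary and $v$ is a unit codeword of a code that is $(m,\delta)$-universal for $\calD_0U=\{EU:E\in\calD_0\}$, then
\begin{equation}\label{eq:f}
f(Uv)\le(1+\delta)^2-(1-\delta)^2=4\delta .
\end{equation}

Let $\bar f$ be the mean of $f$ on the unit sphere. By homogeneity, its mean at a standard Gaussian vector is $N\bar f$. So for independent standard Gaussians $g_x,g_x'\in\C^D$,
\[
D\bar f=\E\max_x\|g_x\|^2-\E\min_x\|g'_x\|^2\ge\E\max_x\big(\|g_x\|^2-\|g_x'\|^2\big).
\]
By rotation invariance, $\|g_x\|^2-\|g_x'\|^2$ has the law of $2\re\langle g_x,g_x'\rangle$. This in turn has the law of $\sqrt2\,\|g_x'\|\,\xi_x$, where $\xi_x$ is an independent real Gaussian of mean $0$ and variance $1$. Applying Jensen's inequality to the norms $\|g_x'\|$ gives $D\bar f\gtrsim\sqrt D\,\E\max_x\xi_x\gtrsim\sqrt{D\log m}$. Therefore
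\begin{equation}\label{eq:fbar}
\bar f\gtrsim\sqrt{\frac{m\ell\log m}N}\gtrsim\min\bigg\{1,\sqrt{\frac{m\log m\cdot\log M}N}\bigg\}.
\end{equation}

\paragraph{A dictionary that is hard for every vector.}
On the unit sphere, $f$ takes values in $[0,m]$ and is $4m$-Lipschitz. Also $\bar f\gtrsim N^{-1/2}$. Draw $T=N^5$ independent Haar random unitaries $U_1,\dots,U_T$. For a fixed unit vector $v$, Hoeffding's inequality gives
\[
\Pr\Big[\frac1T\sum_af(U_av)<\frac{\bar f}2\Big]\le\exp\Big(-\frac{T\bar f^2}{2m^2}\Big)\le\exp(-\Omega(N^2)).
\]
A net of radius $\bar f/(16m)$ has $\exp(O(N\log N))$ points. So for large $N$ we can fix $U_1,\dots,U_T$ such that \emph{every} unit vector $v$ has $f(U_av)\ge\bar f/4$ for some $a$.

Let $\calD$ be the union of the Pauli dictionary and $\calD_0U_1,\dots,\calD_0U_T$. Its size is at most $N^2+N^6\sqrt M\le M$. By~\eqref{eq:f}, every code that is $(m,\delta)$-universal for $\calD$ has $\delta\ge\bar f/16$. Combining this with~\eqref{eq:fbar} and the first part proves the second part.\qed

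\end{document}
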